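# Weak Compactness and the Lower Long-Run Average Value in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

In a stochastic dynamic programming problem with bounded payoffs, regard the expected payoffs of plans, and the probabilities of signal events, as functions of the initial state. Suppose that these functions form a relatively compact set at each fixed date, as they do when actions and signals are finite in number. Suppose also that the discounted payoffs and the probabilities together form a relatively weakly compact set. We prove that the discounted and finite-horizon values then converge pointwise, and that the limit is both the upper and the lower long-run average value, in expectation and along paths. The theorem applies to equi-Lipschitz affine systems on weakly compact convex sets, given exogenous shocks, weakly continuous payoffs, and one-step compactness. It also applies to partially observed problems with finitely many actions, dominated signals, and uniformly integrable beliefs. The affine result characterizes weak compactness, and its analog for nonexpansive maps of a Hilbert ball is false. *Journal of Economic Literature* Classification Numbers: C61, C73.

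## 1. INTRODUCTION

Whether one strategy can serve every sufficiently patient decision maker has been examined under a succession of hypotheses. Blackwell (1962) showed that it can in a finite *dynamic programming* (DP) problem. For an arbitrary set of states, Lehrer and Sorin (1992) showed that the discounted values converge uniformly if and only if the finite-horizon values do. Lehrer and Monderer (1994b) found that relative *weak* compactness of the discounted value functions already forces convergence, and they identified the limit as the Markov upper long-run average value.

The upper value requires good averages only at infinitely many dates. The lower value requires them at all late dates, and it may be smaller than the limit even under uniform convergence (Lehrer and Monderer, 1994a; Monderer and Sorin, 1993). When the finite-horizon values converge to the lower value, the problem is said to have a *uniform value*.

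The general existence theorems for the uniform value that assume no ergodicity rest on compactness in norm. Rosenberg, Solan, and Vieille (2002) treated partially observed problems with finitely many states. Renault (2011) treated nonexpansive transitions on a precompact space, as a case of a precompactness criterion on auxiliary value functions. Quincampoix and Renault (2011), Renault and Venel (2017), and Venel and Ziliotto (2016, 2021) carried this line to continuous time, general evaluations, and pathwise criteria. In these settings the values converge uniformly. Results for infinite-dimensional systems typically assume that the initial state is forgotten, through dissipativity (Fuhrman, Hu, and Tessitore, 2009) or contraction of the filter (Demirci, Kara, and Yüksel, 2023).

This leaves out conservative systems in infinite dimension. The simplest is the controlled version of von Neumann's ergodic theorem. At each date the decision maker applies one of finitely many unitary operators to a vector in Hilbert space, and is paid a weakly continuous function of the vector. Nothing is forgotten, orbits need not be precompact, and the value functions need not converge even weakly (Example 7.1).

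In this paper we show that weak compactness yields the uniform value when it is imposed on the payoffs of plans rather than on their supremum. We assume that the discounted payoffs of plans and the probabilities of signal events form a relatively weakly compact set of functions of the initial state. We also assume a compactness condition at each fixed date, which is automatic for finite sets of actions and signals. Then the discounted, finite-horizon, upper, lower, and pathwise criteria all give the same long-run value, and pure strategies suffice.

The theorem covers the unitary problem, a class of affine systems on weakly compact convex sets, and a class of partially observed problems with infinitely many hidden states. It contains Renault's existence theorem for nonexpansive problems. To our knowledge it is the first existence theorem for the uniform value that is based on weak compactness. We also show that neither assumption can be dropped, and that Renault's theorem becomes false if the precompact space is replaced by a Hilbert ball.

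The passage from occupation measures to an invariant measure follows Renault and Venel (2017) and Venel and Ziliotto (2016). Playing from one state the stationary strategy designed for a nearby state is also the approach of Chatterjee, Saona, and Ziliotto (2022). These arguments use a modulus of continuity that is independent of the horizon, and none is available here. We replace it by a mean ergodic argument for a chain that couples a fictitious state with the true one. The use of Mazur's theorem in that argument comes from Eberlein (1949) and Lehrer and Monderer (1994b). For exogenous signals it is close to the random ergodic theorem of Beck and Schwartz (1957).

Section 2 collects preliminaries, and Section 3 gives the model, Theorem A, and the other results. Section 4 reduces Theorem A to an inequality for stationary measures. Section 5 reduces that inequality to a statement about the coupled chain, which is proved in Section 6. Section 7 contains the applications and Section 8 the counterexamples.

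## 2. PRELIMINARIES

For a measurable space $S$, let $B(S)$ be the Banach space of bounded measurable functions with the supremum norm, and let $\Delta(S)$ be the set of probability measures. For a compact metric space $Z$, the set $\Delta(Z)$ carries the topology of weak convergence, and $C(Z;E)$ is the space of continuous maps into a Banach space $E$. We write $\operatorname{co}K$ for the *closed* convex hull of $K$.

We use the following facts from Dunford and Schwartz (1958, Chapter V). Relative weak compactness can be tested on sequences (Eberlein–Šmulian). The weak limit of a sequence is a norm limit of convex combinations of its tails (Mazur). If $K$ is relatively compact, or relatively weakly compact, then $\operatorname{co}K$ is compact, or weakly compact, respectively. We also need two further theorems.

**THEOREM 2.1** (Grothendieck, 1952). *If $Z$ is compact, a bounded subset of $C(Z)$ that is compact for pointwise convergence is weakly compact.*

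**THEOREM 2.2** (Diestel, 1977). *Let $W$ be a weakly compact convex subset of a Banach space $E$, and let $\mu$ be a probability measure. The members of $L^1(\mu;E)$ with values in $W$ form a weakly compact set.*

**LEMMA 2.3.** *Let $K$ be a weakly compact convex set of bounded functions on a set. A function that can be approximated by members of $K$ on every finite subset belongs to $K$. In particular, $K$ contains the pointwise integral, under a probability measure, of any pointwise measurable family of its members.*

*Proof.* The set $K$ is compact, and hence closed, for pointwise convergence. Its restriction to a finite subset is a compact convex set in a Euclidean space, and such a set contains the averages of its members. ∎

**LEMMA 2.4.** *Let $Z$ be compact metric, $E$ a separable Banach space, $\Phi:Z\to E$ bounded and Borel, and $\eta$ a finite measure on $Z$. Then $\Phi$ can be approximated in $L^1(\eta;E)$ by maps $\sum_j\varphi_j(\cdot)\Phi(z^j)$, where $(\varphi_j)$ is a finite continuous partition of unity and $z^j\in Z$.*

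*Proof.* By Lusin's theorem, $\Phi$ is continuous on a compact set $Z'$ whose complement has small measure. Cover $Z'$ by finitely many open sets $O_j$ such that $\Phi$ has small oscillation on $O_j\cap Z'$, and choose $z^j\in O_j\cap Z'$. Add the open set $Z\setminus Z'$, with an arbitrary point, and take a partition of unity subordinate to this cover. ∎

## 3. THE MODEL AND THE MAIN RESULTS

A DP problem consists of

- measurable spaces $S$, $A$, and $Y$ of states, actions, and signals;
- a probability kernel $q(dy\mid s,a)$;
- a measurable transition $T:S\times A\times Y\to S$; and
- a measurable payoff $f:S\times A\to[0,1]$.

Any bounded payoff can be rescaled to this range. At date $t\ge0$ the decision maker chooses $a_t$, receives $r_t=f(s_t,a_t)$, and observes a signal $y_t$ drawn from $q(\cdot\mid s_t,a_t)$. The next state is $s_{t+1}=T(s_t,a_t,y_t)$.

The usual model is the case $Y=S$, $T(s,a,y)=y$. A problem can be described with different signals, and it suffices that one description satisfy the assumptions below. The signals are *exogenous* if $q$ does not depend on $s$.

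A *strategy* is a sequence of measurable maps $a_t=\sigma_t(\zeta,s_0,y_0,\dots,y_{t-1})$, where $\zeta$ is a sequence of independent uniform random variables. It is *pure* if it does not depend on $\zeta$. Put $\bar r_n=\frac1n\sum_{t<n}r_t$ and define

$$V_\lambda(s)=\sup_\sigma\ (1-\lambda)\sum_{t\ge0}\lambda^t\,\mathbb E_{s,\sigma}r_t,\qquad v_n(s)=\sup_\sigma\mathbb E_{s,\sigma}\bar r_n,$$

$$\underline V(s)=\sup_\sigma\liminf_n\mathbb E_{s,\sigma}\bar r_n,\qquad \overline V(s)=\sup_\sigma\limsup_n\mathbb E_{s,\sigma}\bar r_n,$$

$$V_*(s)=\sup_{\sigma\text{ pure}}\mathbb E_{s,\sigma}\liminf_n\bar r_n,\qquad V^*(s)=\sup_\sigma\mathbb E_{s,\sigma}\limsup_n\bar r_n .$$

Fatou's lemma and the identity $(1-\lambda)\sum_t\lambda^tr_t=(1-\lambda)^2\sum_nn\lambda^{n-1}\bar r_n$ give

$$V_*\le\underline V\le\overline V\le V^*,\qquad \underline V\le\liminf_n v_n,\qquad \underline V\le\liminf_{\lambda\to1}V_\lambda\le\limsup_{\lambda\to1}V_\lambda\le\limsup_n v_n. \tag{3.1}$$

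We say that the problem has a *long-run value* if, at every state, the limits below exist and

$$\lim_{\lambda\to1}V_\lambda=\lim_{n\to\infty}v_n=V_*=\underline V=\overline V=V^* .$$

In that case, for each $s$ and $\varepsilon>0$, one pure strategy is $\varepsilon$-optimal at $s$ for all large $n$ and all $\lambda$ near 1. In particular, the uniform value exists.

A *plan* specifies, for each $t$, a finite measurable partition of $Y^t$ and an action for each cell. It is thus a pure strategy that ignores the initial state. Let $\sigma$ range over plans, and let $D$ range over the events determined by $(y_0,\dots,y_{t-1})$. Define three subsets of $B(S)$:

$$\mathcal E_t=\{s\mapsto\mathbb P_{s,\sigma}(D)\},\qquad \mathcal F_t=\{s\mapsto\mathbb E_{s,\sigma}[1_D\,r_t]\},\qquad \mathcal V_\lambda=\Big\{s\mapsto(1-\lambda)\sum_t\lambda^t\,\mathbb E_{s,\sigma}r_t\Big\}.$$

*Property 3.1.* For each $t$, the sets $\mathcal E_t$ and $\mathcal F_t$ are relatively compact in $B(S)$.

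*Property 3.2.* For some sequence $\lambda_n\to1$, the set $\mathcal W=\bigcup_n\mathcal V_{\lambda_n}\cup\bigcup_t\mathcal E_t$ is relatively weakly compact in $B(S)$.

Property 3.1 asks for no uniformity in $t$, and it holds whenever $A$ and $Y$ are finite. With exogenous signals the members of $\mathcal E_t$ are constants, so Property 3.2 concerns only discounted payoffs.

**THEOREM A.** *A DP problem with Properties 3.1 and 3.2 has a long-run value.*

Write $T_{a,y}=T(\cdot,a,y)$. By a *composition* we mean a finite composition of these maps, including the identity.

**COROLLARY B.** *Let $S$ be compact metric and let the signals be exogenous. Suppose that the families $\{f(\cdot,a)\}$ and $\{T_{a,y}\}$ are equicontinuous, and that every map in the pointwise closure of the compositions is continuous. Then the problem has a long-run value, which is lower semicontinuous.*

The last hypothesis is weak almost periodicity (Ellis and Nerurkar, 1989). The compositions themselves need not be equicontinuous.

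Call a problem *affine* if $S$ is a separable closed bounded convex subset of a Banach space $E$, the signals are exogenous, and the following hold:

(i) the maps $T_{a,y}$ are affine, and all compositions have a common Lipschitz constant;

(ii) for each $\ell\in E^*$, the set $\{\ell\circ T_{a,y}\}$ is relatively compact in $B(S)$;

(iii) $\{f(\cdot,a)\}$ is a relatively compact subset of $B(S)$ consisting of weakly continuous functions.

Condition (ii) holds, for instance, if the linear parts of the maps $T_{a,y}$ lie in a norm-compact set of operators. It does not restrict the additive parts.

**COROLLARY C.** *An affine problem with a weakly compact set of states has a long-run value. In particular, every affine problem in a reflexive space has one.*

In a *partially observed problem*, a hidden state $\omega\in\Omega$ and an action determine a measurable reward in $[0,1]$ and a law $Q(d\omega',dy\mid\omega,a)$ for the next hidden state and the signal. Here $\Omega$ and $Y$ are standard Borel spaces. The associated DP problem has beliefs as states, expected rewards as payoffs, and Bayes' rule as transition. For $S$ we may take any Borel set of beliefs that updating preserves almost surely. The pathwise values $V_*$ and $V^*$ then refer to the expected rewards under the current beliefs.

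**COROLLARY D.** *Consider a partially observed problem in which $A$ is finite and all signal laws are absolutely continuous with respect to one probability measure. If the beliefs in $S$ have uniformly integrable densities with respect to some $\rho\in\Delta(\Omega)$, the problem has a long-run value.*

Corollary C has a converse, and its affinity assumption cannot be removed.

**THEOREM E.** *A closed bounded convex subset $C$ of a Banach space is weakly compact if and only if $V_\lambda\to\overline V$ pointwise in every affine problem with $S\subseteq C$.*

**THEOREM F.** *There is a deterministic problem on a closed ball of $\ell^2$, with two actions, nonexpansive transitions, and a continuous linear payoff, in which $V_\lambda(s)$ diverges for some $s$.*

Properties 3.1 and 3.2 are assumed throughout Sections 4–6.

## 4. THE COMPACTIFIED PROBLEM

For $\mathcal K\subseteq B(S)$ and $c\ge0$, let $R_c(\mathcal K)$ be the set of functions

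$$s\mapsto cf(s,a)+\sum_{j=1}^J\int_{Y_j}g_j(T(s,a,y))\,q(dy\mid s,a),$$

where $a\in A$, $(Y_j)$ is a finite measurable partition of $Y$, and $g_j\in\mathcal K$. This expression is affine and continuous in $(g_1,\dots,g_J)$, so $R_c(\operatorname{co}\mathcal K)\subseteq\operatorname{co}R_c(\mathcal K)$. Concatenation of plans gives

$$R_0(\mathcal E_t)\subseteq\mathcal E_{t+1},\qquad R_0(\mathcal F_t)\subseteq\mathcal F_{t+1},\qquad R_{1-\lambda}(\lambda\mathcal V_\lambda)\subseteq\mathcal V_\lambda. \tag{4.1}$$

Let $X$ be the closed linear span of all the sets $\mathcal E_t$ and $\mathcal F_t$. It is separable by Property 3.1, and it contains the constants, the functions $f(\cdot,a)$, and the sets $\mathcal V_\lambda$. Each $\mathcal E_t$ and $\mathcal F_t$ contains 0, so (4.1) implies $R_c(X)\subseteq X$.

*States.* Let $\hat s\in X^*$ be evaluation at $s$, and let $Z$ be the weak* closure of $\{\hat s:s\in S\}$. Then $Z$ is compact and metrizable, and $s\mapsto\hat s$ is measurable. We regard each $g\in X$ as a continuous function on $Z$, with the same supremum and infimum as on $S$. For $\Phi:Z\to X$ we write $\Phi(z,x)$ for the value of $\Phi(z)$ at $x\in Z$. The image of $T(s,a,y)$ in $Z$ is denoted by $\hat T(s,a,y)$.

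*Actions.* For $\xi=(\tilde s,a)\in S\times A$ and $\Phi\in C(Z;X)$, put

$$(U_\xi\Phi)(s)=\int\Phi\big(\hat T(\tilde s,a,y),\hat T(s,a,y)\big)\,q(dy\mid s,a).$$

Here $s$ is the true state, which generates the signal, and $\tilde s$ is a fictitious state that is updated with the same signal. A continuous $\Phi$ is a uniform limit of finite-valued Borel maps with values in its range. Hence

$$\Phi(Z)\subseteq\operatorname{co}\mathcal K\quad\Longrightarrow\quad cf(\cdot,a)+U_\xi\Phi\in\operatorname{co}R_c(\mathcal K). \tag{4.2}$$

In particular, $U_\xi$ is a linear contraction from $C(Z;X)$ to $X$.

Suppose that $\Phi(z)=\varphi(z)g$, where $\varphi:Z\to[0,1]$ is continuous and $g\in\mathcal E_t\cup\mathcal F_t$. By (4.1), (4.2), and Property 3.1, the set $\{U_\xi\Phi:\xi\in S\times A\}$ is relatively compact. Such maps span a dense subspace of the separable space $C(Z;X)$, so the same holds for every $\Phi$. The closure of $\{U_\xi\}$ in the strong operator topology is therefore compact and metrizable.

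Let $\mathbf B$ be the closure of the set of triples $b_\xi=(\hat{\tilde s},f(\cdot,a),U_\xi)$, with the norm topology on the second coordinate and the strong topology on the third. It is compact and metrizable. We write its points as $b=(z_b,f_b,U_b)$. By continuity, (4.2) remains true for $cf_b+U_b\Phi$.

The formula $\int\varphi\,dP_b=(U_b(\varphi1))(z_b)$, for $\varphi\in C(Z)$, defines $P_b\in\Delta(Z)$, which depends continuously on $b$. For $b=b_{(s,a)}$ it is the law of the next state, viewed in $Z$.

The map $\xi\mapsto b_\xi$ is measurable. Indeed, countably many of the continuous functions $g(z_b)$, $f_b(s)$, and $(U_b\Phi)(s)$ separate the points of $\mathbf B$, and so generate its Borel sets. Each of them is measurable in $\xi$.

Call $m\in\Delta(\mathbf B)$ *stationary* if the law $\mu$ of $z_b$ under $m$ equals $\int P_b\,dm$. Its payoff is

$$r(m)=\int f_b(z_b)\,dm .$$

Call $g\in X$ *secured* if some strategy $\sigma$ satisfies $\mathbb E_{s,\sigma}\liminf_n\bar r_n\ge g(s)$ for all $s\in S$. Define

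$$V(z)=\sup\{g(z):g\text{ is secured}\},\qquad z\in Z .$$

The function $V$ is lower semicontinuous and takes values in $[0,1]$.

**LEMMA A1.** *Every stationary $m$ satisfies $r(m)\le\int V\,d\mu$.*

**PROPOSITION 4.1.** *Theorem A follows from Lemma A1.*

*Proof.* By Fubini's theorem, for each $s$ some realization of $\zeta$ does at least as well as a given strategy. Thus $V(\hat s)\le V_*(s)$. In view of (3.1), it remains to bound $V^*(s)$ and $\limsup_nv_n(s)$ by $V(\hat s)$.

We first show that $V(\hat s_t)$ is a supermartingale under every strategy. Let $(g_j)$ be a dense sequence of secured functions, so that $V=\sup_jg_j$. Fix $s$, $a$, and $J$. Let $Y_j$ be the set of signals for which $j$ is the first index in $\{1,\dots,J\}$ that maximizes $g_j(T(s,a,y))$. The corresponding member of $R_0(X)$ is secured: play $a$ and, if the signal is in $Y_j$, continue with a strategy that secures $g_j$. Evaluating this function at $s$ and letting $J\to\infty$ gives

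$$V(\hat s)\ge\int V(\hat T(s,a,y))\,q(dy\mid s,a).$$

Now fix $s$ and a strategy. Put $b_t=b_{(s_t,a_t)}$ and $m_n=\frac1n\sum_{t<n}\delta_{b_t}$. For $\varphi\in C(Z)$, the variables $\varphi(\hat s_{t+1})-\int\varphi\,dP_{b_t}$ are bounded martingale differences. Apply the strong law to a countable dense set of $\varphi$. It follows that, almost surely, every limit point of $(m_n)$ is stationary.

On such a path, choose a subsequence along which $\bar r_n$ tends to its upper limit and $m_n$ tends to some $m$. Lemma A1 and lower semicontinuity give, almost surely,

$$\limsup_n\bar r_n=r(m)\le\int V\,d\mu\le\lim_n\frac1n\sum_{t<n}V(\hat s_t)=\lim_tV(\hat s_t).$$

Taking expectations yields $V^*(s)\le V(\hat s)$.

Finally, let $\bar m_n$ be the expectation of $m_n$ under a strategy that is $1/n$-optimal for $v_n(s)$. Then

$$\Big|\int\Big(\int\varphi\,dP_b-\varphi(z_b)\Big)d\bar m_n\Big|\le\frac{2\|\varphi\|}n,\qquad \int V(z_b)\,d\bar m_n\le V(\hat s).$$

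Hence every limit point $m$ of $(\bar m_n)$ is stationary and satisfies $r(m)\le\int V\,d\mu\le V(\hat s)$. Therefore $\limsup_nv_n(s)\le V(\hat s)$. ∎

## 5. THE COUPLED CHAIN

A stationary measure may be carried by states and actions that do not exist in the original problem. We therefore study what its decision rule achieves when the true state differs from the fictitious one.

**LEMMA 5.1.** *There is a Borel kernel $\kappa(dz',dx'\mid x,b)$ from $Z\times\mathbf B$ to $Z\times Z$ such that*

$$\int\Phi(z',x')\,\kappa(dz',dx'\mid x,b)=(U_b\Phi)(x)\qquad\text{for all }\Phi\in C(Z;X), \tag{5.1}$$

*and such that $\kappa(\cdot\mid z_b,b)$ is the image of $P_b$ on the diagonal.*

*Proof.* For $\xi=(\tilde s,a)$, let $\kappa_{s,\xi}$ be the law of $(\hat T(\tilde s,a,y),\hat T(s,a,y))$ under $q(\cdot\mid s,a)$. Let $\Lambda$ be the closure of the triples $(\hat s,b_\xi,\kappa_{s,\xi})$ in $Z\times\mathbf B\times\Delta(Z\times Z)$. By continuity, every point of $\Lambda$ satisfies (5.1).

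The projection of $\Lambda$ to $Z\times\mathbf B$ has a compact dense image, so it is onto. A continuous surjection between compact metric spaces has a Borel right inverse, and this gives $\kappa$. Taking $s=\tilde s$ and passing to the limit shows that the diagonal image of $P_b$ lies in the fiber of $\Lambda$ over $(z_b,b)$. We redefine $\kappa$ accordingly on the closed set $\{x=z_b\}$. ∎

Fix a stationary $m$, and let $\pi(db\mid z)$ be a conditional law of $b$ given $z_b=z$. The *coupled chain* is the Markov chain $(z_t,x_t)$ on $Z\times Z$ with transition operator

$$(L\Phi)(z,x)=\iint\Phi(z',x')\,\kappa(dz',dx'\mid x,b)\,\pi(db\mid z).$$

Its payoff is $F(z,x)=\int f_b(x)\,\pi(db\mid z)$. If $z_0=x_0$ has law $\mu$, the chain is stationary and stays on the diagonal. Consequently

$$\int(L^tF)(z,z)\,d\mu=r(m)\qquad\text{for all }t\ge 0. \tag{5.2}$$

Call a bounded Borel function $\Phi$ on $Z\times Z$ *regular* if $\Phi(z,\cdot)\in X$ for every $z$. The map $z\mapsto\Phi(z,\cdot)$ is then Borel, because $X$ is separable and its norm is a supremum over a countable subset of $Z$.

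Suppose we are given $\varepsilon>0$, a Borel set $Z_0\subseteq Z$, and regular functions $G$ and $H$. Put $d(z)=\|G(z,\cdot)-H(z,\cdot)\|$. Call a sequence $h=(z_0,\dots,z_t)$ *good* if

$$z_j\in Z_0\quad\text{and}\quad\frac1{j+1}\sum_{i=0}^jd(z_i)\le\varepsilon\qquad\text{for all }j\le t .$$

Start the coupled chain at $(z_t,x)$ and append its subsequent first coordinates to $h$. Let $k(h,x)$ be the probability that the sequence is eventually not good. Thus $k(h,\cdot)=1$ if $h$ itself is not good. We write $k(z,x)$ when $h=(z)$. The Markov property gives

$$\big(L\,k((h,\cdot),\cdot)\big)(z_t,x)=k(h,x). \tag{5.3}$$

**LEMMA A2.** *For every $\varepsilon>0$ there are a Borel set $Z_0$ and regular functions $G$, $H$, and $u$, with $0\le H\le1$, such that*

(a) *$LH\ge H$ on $Z_0\times Z$;*

(b) *$F+Lu=G+u$ on $Z\times Z$;*

(c) *$k(h,\cdot)\in X$ for every $h$;*

(d) *$\int[H(z,z)-k(z,z)]\,d\mu\ge r(m)-\varepsilon$.*

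To use this lemma we must imitate the coupled chain with actual actions. A *simple move* consists of a pair $\xi=(\tilde s,a)$, a finite continuous partition of unity $(\varphi_j)$ on $Z$, and points $z^j\in Z$. The decision maker plays $a$, observes $y$, and draws the *label* $z'=z^j$ with probability $\varphi_j(\hat T(\tilde s,a,y))$. A *move* is a finite lottery over simple moves. We denote the resulting true state by $s'$.

**LEMMA 5.2.** *Let $z\in Z$, let $\delta>0$, and let $\Phi^1,\Phi^2,\Phi^3$ be regular. One can assign a move to each $s\in S$, measurably and using countably many moves, so that*

$$|\mathbb E_sf(s,a)-F(z,\hat s)|<\delta,\qquad|\mathbb E_s\Phi^i(z',\hat s')-(L\Phi^i)(z,\hat s)|<\delta\quad(i=1,2,3).$$

*Proof.* Fix $s$. The four expectations produced by a move form a vector in $\mathbb R^4$. Let $C_s$ be the closure of the set of these vectors. It is compact and convex.

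Let $b\in\mathbf B$. Apply Lemma 2.4 to $\Phi=(\Phi^1,\Phi^2,\Phi^3):Z\to X^3$ and the first marginal of $\kappa(\cdot\mid\hat s,b)$, and let $\Psi=\sum_j\varphi_j\Phi(z^j)$ be an approximating map. Choose $\xi_n$ with $b_{\xi_n}\to b$. By (5.1), the vectors produced by the simple moves $(\xi_n,(\varphi_j),(z^j))$ converge to $\big(f_b(s),\int\Psi\,d\kappa(\cdot\mid\hat s,b)\big)$. Letting $\Psi$ approach $\Phi$ gives

$$\Big(f_b(s),\int\Phi\,d\kappa(\cdot\mid\hat s,b)\Big)\in C_s .$$

Integrating with respect to $\pi(db\mid z)$ shows that some move satisfies the four strict inequalities at $s$.

As functions of $s$, the four expectations of a move form a point of the separable space $X^4$. Choose a sequence of moves whose points are dense among those of all moves. Assign to $s$ the first move in this sequence that satisfies the inequalities. ∎

**PROPOSITION 5.1.** *Lemma A1 follows from Lemma A2.*

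*Proof.* Fix $\varepsilon>0$, the objects of Lemma A2, and $z_0\in Z$. We claim that

$$H(z_0,\cdot)-k(z_0,\cdot)-3\varepsilon\quad\text{is secured.} \tag{5.4}$$

This function belongs to $X$, by regularity and (c).

The strategy keeps a sequence of labels $h_t=(z_0,\dots,z_t)$. At date $t$ it uses the move that Lemma 5.2 assigns to $s_t$ for the point $z_t$, the tolerance $\delta_t=\varepsilon2^{-t-1}$, and the regular functions $H$, $k((h_t,\cdot),\cdot)$, and $u$. The new label is $z_{t+1}$. Only countably many sequences $h_t$ occur, so the strategy is measurable.

Fix the initial state. Write $H_t$, $G_t$, and $u_t$ for the values of $H$, $G$, and $u$ at $(z_t,\hat s_t)$, and put $k_t=k(h_t,\hat s_t)$. Let $\mathbb E_t$ denote expectation given the play and the labels before the move of date $t$. Let $\tau$ be the first date at which $h_t$ is not good. By (5.3), (a), and (b),

$$\mathbb E_tk_{t+1}\le k_t+\delta_t, \tag{5.5}$$

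$$\mathbb E_tH_{t+1}\ge H_t-\delta_t\quad\text{on }\{\tau>t\}, \tag{5.6}$$

$$\mathbb E_t[r_t+u_{t+1}]\ge G_t+u_t-2\delta_t. \tag{5.7}$$

Since $k_t=1$ on $\{\tau\le t\}$, (5.5) gives $\mathbb P(\tau<\infty)\le k_0+\varepsilon$. By (5.6), $H_{t\wedge\tau}+\sum_{i<t}\delta_i$ is a bounded submartingale. Hence $H_{t\wedge\tau}$ converges almost surely to some $H_\infty\le1$ with $\mathbb EH_\infty\ge H_0-\varepsilon$.

The function $u$ is bounded, so (5.7) and the strong law for bounded martingale differences give

$$\liminf_n\frac1n\sum_{t<n}(r_t-G_t)\ge0\quad\text{almost surely.}$$

On $\{\tau=\infty\}$ we have $\frac1n\sum_{t<n}G_t\ge\frac1n\sum_{t<n}H_t-\varepsilon$ for all $n$. As payoffs are nonnegative, it follows that almost surely

$$\liminf_n\bar r_n\ge H_\infty-\varepsilon-1_{\{\tau<\infty\}} .$$

Taking expectations proves (5.4).

Now evaluate the function in (5.4) at the point $z_0$ itself. This gives $V(z_0)\ge H(z_0,z_0)-k(z_0,z_0)-3\varepsilon$ for every $z_0\in Z$. By (d), $\int V\,d\mu\ge r(m)-4\varepsilon$, and $\varepsilon$ is arbitrary. ∎

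## 6. THE PROOF OF THE ERGODIC LEMMA

Property 3.2 has not yet been used. It says that $W=\operatorname{co}\mathcal W$ is a weakly compact subset of $X$. We first show that the discounted payoffs and probabilities of the coupled chain lie in $W$.

**LEMMA 6.1.** *Let $\mathcal K\subseteq X$ be bounded, and let $K'\subseteq X$ be a compact convex set containing $R_c(\mathcal K)$. If $\Phi$ is regular and $\Phi(z,\cdot)\in\operatorname{co}\mathcal K$ for all $z$, then $(cF+L\Phi)(z,\cdot)\in K'$ for all $z$.*

*Proof.* Fix $b\in\mathbf B$ and put

$$g_b(x)=cf_b(x)+\int\Phi\,d\kappa(\cdot\mid x,b).$$

Given $x^1,\dots,x^p\in Z$, let $\eta$ be the sum of the first marginals of the measures $\kappa(\cdot\mid x^i,b)$. By Lemma 2.4, $\Phi$ can be approximated in $L^1(\eta;X)$ by continuous maps $\Psi$ with values in $\operatorname{co}\mathcal K$. The functions $cf_b+U_b\Psi$ lie in $K'$ by (4.2), and they approximate $g_b$ at $x^1,\dots,x^p$ by (5.1). Lemma 2.3 shows first that $g_b\in K'$, and then that $\int g_b\,\pi(db\mid z)\in K'$. ∎

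Put $J_\lambda=(1-\lambda)\sum_t\lambda^tL^tF$. It takes values in $[0,1]$ and satisfies

$$J_\lambda=(1-\lambda)F+\lambda LJ_\lambda. \tag{6.1}$$

**LEMMA 6.2.** *The function $J_\lambda$ is regular, and $J_{\lambda_n}(z,\cdot)\in W$ for all $n$ and $z$.*

*Proof.* Truncating the discounted sums and using Property 3.1 shows that $\operatorname{co}\mathcal V_\lambda$ is compact. Consider the regular functions $\Phi$ whose sections $\Phi(z,\cdot)$ all lie in this set. They form a nonempty class that is closed under uniform limits. By (4.1) and Lemma 6.1, the contraction $\Phi\mapsto(1-\lambda)F+L(\lambda\Phi)$ preserves the class. Its fixed point $J_\lambda$ therefore belongs to the class. ∎

**LEMMA 6.3.** *Let $D$ be an increasing union of events, each of which is a Borel condition on finitely many of the coordinates $z_0,z_1,\dots$ of the coupled chain. Then, for every $z$, the function $x\mapsto\mathbb P_{z,x}(D)$ belongs to $W$.*

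*Proof.* We show by induction that the function lies in $\operatorname{co}\mathcal E_t$ when $D$ is a Borel subset of $Z^{t+1}$. For $t=0$ it is the constant 0 or 1.

Let $D\subseteq Z^{t+2}$, fix $z$, and let $D_z\subseteq Z^{t+1}$ be the section of $D$ at first coordinate $z$. The function $\Phi(z',x')=\mathbb P_{z',x'}(D_z)$ is Borel, and its sections lie in $\operatorname{co}\mathcal E_t$ by the induction hypothesis. Since $\mathbb P_{z,x}(D)=(L\Phi)(z,x)$, Lemma 6.1 and (4.1) complete the induction.

For an increasing union, the function is a pointwise limit on $Z$ of members of $W$. It belongs to $W$ by Lemma 2.3. ∎

*Proof of Lemma A2.* By Lemma 6.2 and Theorem 2.2, the maps $z\mapsto J_{\lambda_n}(z,\cdot)$ have a weakly convergent subsequence in $L^1(\mu;X)$. By Mazur's theorem there is a sequence $(G^i)$ that converges in the norm of $L^1(\mu;X)$, in which $G^i$ is a finite convex combination of functions $J_\lambda$ with $\lambda\ge1-1/i$. After passing to a subsequence, it also converges $\mu$-almost everywhere.

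Let $Z_0$ be the Borel set of those $z$ for which $G^i(z,\cdot)$ converges in $X$. Then $\mu(Z_0)=1$. Define $H(z,\cdot)$ to be the limit for $z\in Z_0$ and the constant 1 otherwise. The function $H$ is regular, $0\le H\le1$, and $\limsup_iG^i\le H$ everywhere on $Z\times Z$.

By (6.1), $|LJ_\lambda-J_\lambda|\le1-\lambda$, and hence $|LG^i-G^i|\le1/i$. On $Z_0\times Z$, Fatou's lemma gives

$$H=\lim_iLG^i\le L\big(\limsup_iG^i\big)\le LH .$$

This is (a).

Take $G=G^i$ with $i$ so large that $\int d(z)\,\mu(dz)\le\varepsilon^2$. Write $G=\sum_j\alpha_jJ_{\beta_j}$ as a finite convex combination, and put

$$u=\sum_j\alpha_j\frac{\beta_j}{1-\beta_j}J_{\beta_j}.$$

Then $u$ is regular. Dividing (6.1) by $1-\lambda$ gives

$$F+L\Big(\frac\lambda{1-\lambda}J_\lambda\Big)=J_\lambda+\frac\lambda{1-\lambda}J_\lambda,$$

and (b) follows by averaging. Statement (c) is a case of Lemma 6.3.

For (d), note that (5.2) gives $\int G^i(z,z)\,d\mu=r(m)$ for all $i$. Hence $\int H(z,z)\,d\mu=r(m)$. When $z_0=x_0$ has law $\mu$, the sequence $(z_t)$ is stationary and almost surely stays in $Z_0$. The maximal ergodic inequality then gives

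$$\int k(z,z)\,d\mu=\mathbb P\Big(\sup_n\frac1n\sum_{t<n}d(z_t)>\varepsilon\Big)\le\frac1\varepsilon\int d(z)\,\mu(dz)\le\varepsilon .$$

This proves Lemma A2, and with it Theorem A. ∎

## 7. APPLICATIONS

*Proof of Corollary B.* Under a plan, the law of the signals does not depend on the initial state. Thus $\mathcal E_t$ consists of constants in $[0,1]$. Each member of $\mathcal F_t$ is an average of the function 0 and functions $f(\Theta(\cdot),a)$, where $\Theta$ is a composition of length $t$. For fixed $t$ these functions are equicontinuous. The Arzelà–Ascoli theorem and Lemma 2.3 give Property 3.1.

Let $\Sigma$ be the pointwise closure of the compositions, which is compact in $S^S$. Let $\mathcal K$ be the norm closure of $\{f(\cdot,a)\}\cup\{0,1\}$. The map $(g,\Theta)\mapsto g\circ\Theta$ sends the compact set $\mathcal K\times\Sigma$ into $C(S)$, and it is continuous for pointwise convergence. By Theorem 2.1 its image is weakly compact. By Lemma 2.3 the closed convex hull of this image contains every $\mathcal E_t$, $\mathcal F_t$, and $\mathcal V_\lambda$. This gives Property 3.2.

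Finally, $X\subseteq C(S)$, and Section 4 exhibits the value as a supremum of members of $X$. ∎

*Proof of Corollary C.* Give $S$ the weak topology. It is compact and metrizable, is induced by countably many functionals, and has the same Borel sets as the norm topology.

An affine Lipschitz map $\Theta:S\to S$ is weakly continuous, because the sets $\{\ell\circ\Theta\le c\}$ and $\{\ell\circ\Theta\ge c\}$ are closed and convex. Affinity and a given Lipschitz bound both pass to pointwise weak limits. Hence every map in the closure of the compositions is continuous. Conditions (ii) and (iii) give the two equicontinuity assumptions, and Corollary B applies. ∎

*Example 7.1.* Let $S$ be the unit ball of $\ell^2(\mathbb Z)$, with standard basis $(e_n)$. The actions are the left shift, the right shift, and the identity, and $f(s)=\langle s,e_0\rangle^2$. Corollary C applies.

Here $V_\lambda(e_n)=\lambda^{|n|}$. The limit along $(e_n)_{n\ge 1}$ under a free ultrafilter is a continuous linear functional on $B(S)$. It is 0 at every $V_\lambda$ and 1 at the pointwise limit. So no sequence $V_{\lambda_n}$ with $\lambda_n\to1$ converges weakly. The hypothesis of Lehrer and Monderer (1994b) fails, as does every criterion that implies uniform convergence.

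*Example 7.2.* Let $\mathsf H_0$ be a self-adjoint operator on a separable Hilbert space, and let $\mathsf H_1$ and $\mathsf H_2$ be bounded and self-adjoint. Let the control $a$ and the exogenous shock $y$ range over compact intervals. On the unit ball, consider the controlled Schrödinger evolution

$$s_{t+1}=\exp\big(-i(\mathsf H_0+a_t\mathsf H_1+y_t\mathsf H_2)\big)s_t .$$

Let the payoff be $\langle s,\mathsf Ms\rangle-c(a)$, where $\mathsf M$ is compact and self-adjoint and $c$ is bounded and measurable. The propagators are unitary, and they are norm-continuous in $(a,y)$ by Duhamel's formula. By Corollary C the long-run value exists, with no assumption on the spectrum of $\mathsf H_0$ or on controllability.

*Remark 7.3.* Corollary B contains the existence of the uniform value in Renault's (2011) nonexpansive model. There $(M,d)$ is precompact, say with $d\le1$, the payoff $g$ is uniformly continuous, and the state moves from $x$ to any point of $\Gamma(x)$. Every point of $\Gamma(x)$ is within $d(x,x')$ of some point of $\Gamma(x')$.

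Let $w$ be a continuous nondecreasing modulus of continuity of $g$. Take as states the pairs $(x,\delta)$, with $x$ in the completion of $M$ and $\delta\in[0,1]$, and as payoff $g(x)-w(\delta)$. An action is a pair $(p,p')$ with $p'\in\Gamma(p)$, and it leads to $(p',\min\{1,\delta+d(x,p)\})$. These maps are nonexpansive for the sum metric, so Corollary B applies. Every original play is a play of the new problem with $\delta_t=0$. Conversely, by induction, every new play from $(x,0)$ with $x\in M$ stays within $\delta_t$ of an original play, which pays at least as much at each date. The values of the two problems therefore agree.

*Proof of Corollary D.* Every member of $\mathcal E_t$, $\mathcal F_t$, or $\mathcal V_\lambda$ has the form $(Ig)(p)=\int g\,dp$. Here $g(\omega)\in[0,1]$ is the corresponding expectation when the initial hidden state is $\omega$. For $N>0$, put

$$(I_Ng)(p)=\int g\,\min\{dp/d\rho,N\}\,d\rho .$$

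This is a bounded linear operator from $L^2(\rho)$ to the bounded functions on $S$. By uniform integrability, $\|Ig-I_Ng\|\to0$ as $N\to\infty$, uniformly over $|g|\le1$. Hence, for functions with values in $[0,1]$, weak convergence of $g_n$ in $L^2(\rho)$ implies weak convergence of $Ig_n$. Likewise, norm convergence implies norm convergence. The first implication gives Property 3.2, because $L^2(\rho)$ is reflexive.

Let $\nu$ dominate the signal laws, and fix $t$. For a fixed action sequence $\mathbf a\in A^{t+1}$ and an initial hidden state $\omega$, the law of the first $t$ signals is absolutely continuous with respect to $\nu^t$. So is this law weighted by the reward at date $t$. The functions $g$ that represent $\mathcal F_t$, and similarly those that represent $\mathcal E_t$, thus have the form

$$g(\omega)=\sum_{\mathbf a\in A^{t+1}}\int\chi_{\mathbf a}\,l_{\mathbf a,\omega}\,d\nu^t .$$

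The densities $l_{\mathbf a,\omega}\in L^1(\nu^t)$ depend on neither the plan nor the event. The function $\chi_{\mathbf a}$ is the indicator that the event occurs and that the plan prescribes $\mathbf a$.

The unit ball of $L^\infty(\nu^t)$ is weak* sequentially compact. So every sequence of such functions $g$ has a subsequence that converges pointwise, and hence in $L^2(\rho)$. This gives Property 3.1. ∎

*Example 7.4.* Let the hidden state be a pair $(\theta,\omega')$. The first component is a finite controlled chain, with finitely many actions, which emits signals from a finite set. The second lies in a standard probability space $(\Omega',\rho')$ and is moved by a measure-preserving map that depends on $\theta$ and on the action. The reward is any bounded measurable function.

Consider the beliefs under which the conditional density of $\omega'$ given $\theta$ is at most $N$. Updating preserves this set, since each new conditional law is a mixture of images of the old ones. By Corollary D the long-run value exists at all such beliefs. No continuity or mixing assumption is needed.

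## 8. THE ROLE OF THE ASSUMPTIONS

*Proof of Theorem E.* One direction is Corollary C. Suppose that $C$ is not weakly compact. Then $C$ contains a basic sequence $(x_n)_{n\ge0}$ for which $\ell(\sum\alpha_nx_n)=\sum\alpha_n$ is a bounded functional on the closed span (a wide-(s) sequence; see Rosenthal, 1999). Its closed convex hull is

$$S=\Big\{\sum\alpha_nx_n:\ \alpha_n\ge0,\ \sum\alpha_n=1\Big\}.$$

Put $\theta_n=1-1/n$ and $Ns=\sum_{n\ge2}\theta_n\alpha_nx_n$. Each power $N^t$, $t\ge1$, multiplies the coordinates by a nondecreasing sequence in $[0,1]$. It is therefore a sum of tail projections with nonnegative weights of total at most 1. Hence $\sup_t\|N^t\|<\infty$.

Take the actions $0,2,3,\dots$, the payoff $f(s)=1-\alpha_0-\alpha_1$, and the transitions

$$T_0s=Ns+(1-\ell(Ns))x_0,\qquad T_ns=\alpha_1x_n+(1-\alpha_1)x_0\quad(n\ge2).$$

We have $T_0^ts=N^ts+(1-\ell(N^ts))x_0$. Every other composition has the form $s\mapsto\alpha_1s'+(1-\alpha_1)x_0$ with $s'\in S$. So (i) holds. The compositions of a fixed functional with the maps $T_n$, $n\ge2$, form a bounded subset of a two-dimensional space, so (ii) holds. Condition (iii) is clear.

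From $x_1$, action $n$ followed forever by action 0 yields the payoffs $0,1,\theta_n,\theta_n^2,\dots$. Hence $V_\lambda(x_1)=\lambda\to1$. Along every play from $x_1$ the payoffs tend to 0, so $\overline V(x_1)=0$. ∎

Related characterizations of reflexivity, by the mean ergodicity of a single operator, are due to Fonf, Lin, and Wojtaszczyk (2001).

For one nonexpansive map of a Hilbert ball, the averages of a continuous linear payoff converge (Baillon, 1975). Theorem F shows that the values can diverge once there is a choice between two such maps. Since Property 3.1 is automatic there, it also shows that Property 3.2 cannot be dropped.

*Proof of Theorem F.* Let $e_0$, $(e_j)_{j\ge1}$, and $(e'_j)_{j\ge1}$ be orthonormal. Put $p_j=2e'_j$ and $c_j(\alpha)=\alpha e_0+\sqrt{2\alpha}\,e_j$ for $0\le\alpha\le1$. Given numbers $\theta_j\in[0,1)$, define two actions:

$$\text{wait:}\quad p_j\mapsto p_{j+1},\quad c_j(\alpha)\mapsto0;\qquad\qquad\text{go:}\quad p_j\mapsto c_j(1),\quad c_j(\alpha)\mapsto c_j(\theta_j\alpha).$$

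For $j\ne j'$,

$$\|c_j(\alpha)-c_{j'}(\alpha')\|^2=(\alpha-\alpha')^2+2\alpha+2\alpha' .$$

This is nondecreasing in each variable on $[0,1]^2$ and is at most 4. For $j=j'$ the squared distance is $(\alpha-\alpha')^2+2(\sqrt\alpha-\sqrt{\alpha'})^2$. It is at most 3, and it does not increase when both variables are multiplied by $\theta_j$. Each $p_j$ has norm 2 and is at distance at least 2 from all the other points.

Both maps are therefore nonexpansive. Extend them to $\ell^2$ by Kirszbraun's theorem, and compose them with the projection onto the ball of radius 2, which contains all the listed points. With payoff $\langle s,e_0\rangle$,

$$V_\lambda(p_1)=\sup_{j\ge1}\ \lambda^j\,\frac{1-\lambda}{1-\lambda\theta_j}.$$

Let $n_0=2$ and $n_{i+1}=n_i^4$. Put $\theta_1=0$, and $\theta_j=1-n_i^{-2}$ for $n_i\le j<n_{i+1}$. For $1-\lambda=n_i^{-3/2}$, the term $j=n_i$ tends to 1 as $i\to\infty$. For $1-\lambda=n_i^{-3}$, the terms with $j<n_{i+1}$ are at most $1/n_i$, and the others are at most $e^{-n_i}$. Thus $V_\lambda(p_1)$ has upper limit 1 and lower limit 0. ∎

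*Example 8.1.* Property 3.1 cannot be dropped either. Let $e_0$ and $e_{j,i}$, $0\le i\le j$, be orthonormal, and put $x_{j,i}=(e_0+e_{j,i})/\sqrt2$. On the unit ball, let action $(j,i)$, for $i<j$, be the linear contraction $s\mapsto\langle s,x_{j,i}\rangle x_{j,i+1}$. Let $f(s)=|\langle s,e_0\rangle|$. Property 3.2 holds, since its proof in Section 7 did not use (ii).

From $e_0$, the actions $(j,0),\dots,(j,j-1)$ give payoff $1/2$ at dates $1,\dots,j$. As $j$ is arbitrary, $V_\lambda(e_0)\ge1/2$ for every $\lambda$. On the other hand, the norm of the state is halved whenever $(j,i)$ is followed by an action other than $(j,i+1)$. This happens infinitely often in every play, so $\overline V(e_0)=0$.
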